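\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\begin{document}

\title{A Master Stability Function for Heterogeneous Edge Weights:\\
The Sharp Stability Threshold of Sparse Random Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The master stability function gives the exact stability boundary of a network of identical units. For heterogeneous nodes with adaptive, matrix-valued edge weights, phase and gain criteria are only sufficient. We derive the exact boundary for large sparse random networks with one-way edges. Each node draws its dynamics and incoming edge weights independently from a common distribution, and is assumed uniformly stable when its inputs are held fixed. The boundary is set by a single function $\Lambda$, an optimized fractional moment of products of local transfers. If $\Lambda<1$ on the imaginary axis, the number of unstable modes stays bounded in probability, and we identify their limit law. If $\Lambda>1$ at some frequency and the edge gains have a density, this number diverges. We obtain explicit thresholds for signed diffusion and the inertial Kuramoto-Sakaguchi model. We also show that the second-moment threshold of the cavity method is not always the true one.
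\end{abstract}

\maketitle

\paragraph{Introduction---}

The master stability function (MSF) \cite{pecora} reduces the stability of a large network to a small computation, and it does so without loss. Its price is homogeneity. Extensions to heterogeneous systems are exact under algebraic conditions such as simultaneous triangularizability \cite{barioni}, and the network spectrum alone cannot decide stability once the nodes differ \cite{peng}.

Kastendiek, Niehues and Hellmann \cite{knh} describe directed, adaptive and matrix-valued couplings by generalized edge weights, and use matrix phases to certify stability for heterogeneous nodes. Their conditions are sufficient. On random graphs they compare them with the actual onset of instability, which they locate numerically. This leaves the question of whether that onset is itself given by a function of the node transfers and edge weights.

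For random networks the question goes back to May \cite{may}. On sparse directed graphs with scalar first-order nodes, the cavity method predicts a threshold in terms of second moments \cite{neri}. Rigorous upper bounds on extreme eigenvalues are known for sparse matrices \cite{bcn,coste}, regular digraphs \cite{clz} and random lifts \cite{bc}. Lower bounds are harder because the Jacobian is not normal. They were obtained recently for regular digraphs \cite{hehuang} and the directed configuration model \cite{bz}. We are not aware of a sharp result for randomly drawn node and edge dynamics.

In this paper, we prove such a result for sparse random networks with one-way edges. Nodes and edges may have any dynamical order, and the weights may be matrices that do not commute. We construct an MSF from the distribution of the local transfers and establish both sides of the transition that it predicts. Below the threshold, all remaining instabilities come from the mean field or from short cycles, and the probability of stability has an explicit limit. We then apply the result to random interaction matrices and to the two directed dynamics considered in \cite{knh}.

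\paragraph{Random networks of generalized edges---}

Each of $N$ nodes independently draws a \textit{type} from a fixed distribution. The type of node $n$ consists of a number $k_n\ge0$ of inputs, a strictly proper $d\times d$ transfer $\bm T_n(s)$, and proper $d\times d$ edge weights $\bm M_{n1}(s),\dots,\bm M_{nk_n}(s)$. All are given by finite-dimensional linear systems, and they may depend on each other arbitrarily. The node then picks its inputs $n_1,\dots,n_{k_n}$ independently and uniformly among all nodes. Poisson $k_n$ gives the directed Erd\H os--R\'enyi multigraph. The linearized dynamics is
\begin{align}\label{eq:model}
\bm x_n=\bm T_n\sum_{j}\bm M_{nj}\,(\bm x_{n_j}-\chi\,\bm x_n).
\end{align}
For $\chi=1$ this is the Laplacian coupling of \cite{knh} with vanishing reverse weights, and $\chi=0$ is adjacency coupling. A node may itself be a finite motif with arbitrary internal coupling.

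Solving \eqref{eq:model} for $\bm x_n$ gives $\bm x_n=\sum_j\bm X_{nj}\bm x_{n_j}$ with the \textit{edge responses}
\begin{align}
\bm X_{nj}:=\Big(\bm I+\chi\bm T_n\sum_i\bm M_{ni}\Big)^{-1}\bm T_n\bm M_{nj}.
\end{align}
We collect them in an $N\times N$ block matrix $\bm X(s)$, whose block rows are independent. The index $n$ is dropped for a generic type. We use two assumptions.

(A) All moments of $k$ are finite. A node with its incoming edges has no eigenvalue with $\Re s>0$ when its inputs are held at zero. For fixed $\eta,C>0$, the $\bm X_j$ are holomorphic in $\Re s>-\eta$ and obey $\|\bm X_j(s)\|\le C/(1+|s|)$ there.

(B) The weights have the form $\bm M_j(s)=\tilde{\bm M}_j(s)\bm K_j$, where $\det\bm T$ and $\det\tilde{\bm M}_j$ do not vanish identically. Given the rest of the type, the \textit{gains} $\bm K_1,\dots,\bm K_k\in\mathbb R^{d\times d}$ have a joint density.

By (A), the \textit{unstable modes}, meaning the eigenvalues of the Jacobian with $\Re s>0$, are the zeros of $\det(\bm I-\bm X(s))$ in that half-plane. Assumption (B) is needed only to prove instability. The spread of the gains may be arbitrarily small.

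\paragraph{The master stability function---}

Let $\nu$ be the measure on edge responses defined by $\int f\,d\nu=\E\sum_jf(\bm X_j)$. Its total mass is the mean degree $c=\E k$. For a sequence $w$ of $\ell$ responses, let $\bm X_w$ be their ordered product, and write $\nu_\ell=\nu^{\otimes\ell}$. We define
\begin{align}
\Lambda_\beta(s)&:=\lim_{\ell\to\infty}\Big(\int\|\bm X_w(s)\|^\beta\,d\nu_\ell\Big)^{1/\ell},\\
\Lambda(s)&:=\inf_{0<\beta\le2}\Lambda_\beta(s),\qquad \Lambda_{\max}:=\max_{\omega\in\mathbb R}\Lambda(i\omega).
\end{align}
For $d=1$ no limit is needed:
\begin{align}\label{eq:scalar}
\Lambda_\beta(s)=\E\,\frac{\sum_j|M_j(s)|^\beta}{|T(s)^{-1}+\chi\sum_jM_j(s)|^\beta}.
\end{align}
For any $d$, $\Lambda_2$ is the spectral radius of $\E\sum_j\bm X_j\otimes\bm X_j^*$, where $*$ is entrywise conjugation. If all $\|\bm X_j(s)\|\le1$, then $\Lambda(s)=\Lambda_2(s)$.

Two kinds of isolated modes can occur where $\Lambda<1$. Let $\bar{\bm X}:=\E\sum_j\bm X_j$. A \textit{collective mode} is a root of $\det(\bm I-\bar{\bm X}(s))$ at which $\Lambda_\beta(s)<1$ for some $\beta\in(1,2]$. Next, for each $\ell\ge1$ draw an independent Poisson process of sequences $w$ with intensity $\nu_\ell/\ell$. The roots of the functions $\det(\bm I-\bm X_w(s))$ are the \textit{ring modes}.

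\begin{theorem}
Assume \textup{(A)} and let $N\to\infty$.

\textup{(a)} In the open set $\{\Lambda<1\}$, the zeros of $\det(\bm I-\bm X(s))$ converge in law, as a point process with multiplicities, to the collective modes together with the ring modes. If $\Lambda_{\max}<1$, this set contains the closed right half-plane, and the number of unstable modes is bounded in probability.

\textup{(b)} If $\Lambda_{\max}>1$ and \textup{(B)} holds, the number of unstable modes tends to infinity in probability.
\end{theorem}

Suppose that $\Lambda_{\max}<1$ and that no collective mode is unstable. Suppose also that almost surely no limiting mode lies on the imaginary axis, except possibly a symmetry mode at $s=0$ that every finite network has with the same multiplicity. Then (a) gives
\begin{align}\label{eq:prob}
\Pp(\text{no unstable mode})\to\exp\Big(-\sum_{\ell\ge1}\frac{\nu_\ell(U_\ell)}{\ell}\Big)>0.
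\end{align}
Here $U_\ell$ is the set of $w$ for which $\det(\bm I-\bm X_w)$ has a root with $\Re s>0$. In the situation of (b), the same probability tends to zero.

\paragraph{The origin of the threshold---}

The response of one node to another is a sum over paths. Adding the path weights in absolute value corresponds to $\beta=1$, an averaged form of diagonal dominance. Adding them incoherently corresponds to $\beta=2$. A given moment can, however, be dominated by paths so rare that a typical node sees none of them, and the infimum over $\beta$ removes these. This is the freezing mechanism of complex directed polymers on trees \cite{des}. The work lies in showing that it governs the eigenvalues of a finite non-normal network.

For (a), we insert the rows of $\bm X$ one at a time and follow a fractional moment of the resolvent. The one-step inequality loses a constant, which would spoil the threshold. We remove this loss by letting a radius of analyticity shrink slowly, as in Ovsyannikov's method \cite{ovs}. The determinant is then tight, and its limit is identified from traces as in \cite{bcg,coste}.

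For (b), we show that the absence of eigenvalues forces typical responses to be small. This is a normal-family argument, similar in spirit to those used for zeros of partition functions \cite{pr}. If responses are small and $\Lambda>1$, a typical node responds more strongly than another typical node, which is impossible. Complete proofs are in the appendix.

\paragraph{Random interaction matrices---}

Take $\chi=0$, $T=1/(s+a)$ with $a>0$, and $c>1$. Let the weights $M$ be static, identically distributed, and independent of each other and of $k$, with a symmetric density of bounded support. There is no collective mode, and the threshold is
\begin{align}\label{eq:ac}
a_c=\inf_{0<\beta\le2}\big(c\,\E|M|^\beta\big)^{1/\beta}.
\end{align}
For $a>a_c$ the network is stable with positive limiting probability. For $a<a_c$ this probability tends to zero.

The cavity radius $\sqrt{c\,\E M^2}$ \cite{neri} is the term $\beta=2$. It is the threshold exactly when it attains the infimum, and this can fail for ordinary weights. For $M$ uniform on $[-1,1]$ and $1<c<3e^{-2/3}\approx1.54$, the minimizer solves $c=(1+\beta)e^{-\beta/(1+\beta)}$, and
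\begin{align}
a_c=e^{-1/(1+\beta)}<\sqrt{c/3}.
\end{align}

\paragraph{Directed diffusion with signed weights---}

Take $\chi=1$, $T=1/s$, $k\ge2$, and real static weights with a joint density. Let $D=\sum_jM_j$ be bounded below by a positive constant, and let the weights be bounded with $|M_j|<D$. Then $|X_j|=|M_j/(s+D)|<1$ for $\Re s\ge0$, so there are no ring modes there and $\Lambda=\Lambda_2$. Since $1-\bar X=s\,\E(s+D)^{-1}$, the only collective mode with $\Re s\ge0$ is the simple symmetry mode at zero. We obtain
\begin{align}
\Lambda_{\max}=\E\,\frac{\sum_jM_j^2}{(\sum_jM_j)^2}.
\end{align}
The probability of an unstable mode tends to zero if this number is below one, and to one if it is above one. Diagonal dominance, in comparison, fails at the first negative weight.

\paragraph{Kuramoto-Sakaguchi with inertia---}

Take $\chi=1$, $T=1/(ms^2+\gamma s)$ and $k\ge1$. Let the inertia $m$, the damping $\gamma$ and the linearized weights $M_j$ be random in a compact subset of $(0,\infty)$, with (B) satisfied. The ratio $\gamma/m$ need not be uniform, as it must be in \cite{knh}. Then
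\begin{align}\label{eq:ks}
\Lambda(i\omega)=\inf_{0<\beta\le2}\E\,\frac{\sum_jM_j^\beta}{[(D-m\omega^2)^2+\gamma^2\omega^2]^{\beta/2}}.
\end{align}
The function $(1-\bar X)/s=\E[s+D/(ms+\gamma)]^{-1}$ has positive real part for $\Re s\ge0$. Hence no collective mode is unstable, and \eqref{eq:ks} gives the sharp threshold.

The node-local certificate of \cite{skar,gs} requires $\gamma^2\ge2mD$. If the types concentrate at fixed $m$, $\gamma$, $k\ge2$ and $M_j=1$, this reads $\gamma^2/m\ge2k$. In the same limit, the threshold \eqref{eq:ks} becomes $\gamma^2/m=2(k-\sqrt{k^2-k})$, which stays below $1.2$ for every such degree.

\paragraph{Discussion---}

On sparse random directed networks, heterogeneity does not prevent an exact master stability analysis. The distribution of node transfers and edge weights determines a function of frequency that separates boundedly many unstable modes from diverging numbers of them. It thereby gives a benchmark for the conservatism of sufficient conditions.

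The theorem does not cover the critical case $\Lambda_{\max}=1$, and part (b) does not cover gains confined to a lower-dimensional family of matrices. The main open case is that of randomly wired two-way edges, as in the numerical ensembles of \cite{knh}. There the rows of $\bm X$ are dependent, and each response is reflected back to its source.

\begin{thebibliography}{99}
\bibitem{pecora} L.~M. Pecora and T.~L. Carroll, Phys. Rev. Lett. \textbf{80}, 2109 (1998).
\bibitem{barioni} A.~E.~D. Barioni, A.~N. Montanari, and A.~E. Motter, arXiv:2608.10076.
\bibitem{peng} X. Peng and F. Liu, arXiv:2610.29757.
\bibitem{knh} N. Kastendiek, J. Niehues, and F. Hellmann, arXiv:2604.18017.
\bibitem{may} R.~M. May, Nature \textbf{238}, 413 (1972).
\bibitem{neri} I. Neri and F.~L. Metz, Phys. Rev. Research \textbf{2}, 033313 (2020).
\bibitem{bcn} C. Bordenave, S. Coste, and R.~R. Nadakuditi, Found. Comput. Math. \textbf{23}, 1619 (2023).
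\bibitem{coste} S. Coste, \textit{Sparse matrices: convergence of the characteristic polynomial seen from infinity}, Electron. J. Probab. \textbf{28} (2023).
\bibitem{clz} S. Coste, G. Lambert, and Y. Zhu, arXiv:2204.00524.
\bibitem{bc} C. Bordenave and B. Collins, Ann. Math. \textbf{190}, 811 (2019).
\bibitem{hehuang} Y. He and J. Huang, arXiv:2609.05297.
\bibitem{bz} C. Bordenave and Y. Zhu, arXiv:2611.07104.
\bibitem{des} B. Derrida, M.~R. Evans, and E.~R. Speer, Commun. Math. Phys. \textbf{156}, 221 (1993).
\bibitem{ovs} L.~V. Ovsyannikov, Dokl. Akad. Nauk SSSR \textbf{163}, 819 (1965).
\bibitem{bcg} C. Bordenave, D. Chafa\"i, and D. Garc\'ia-Zelada, Probab. Theory Relat. Fields \textbf{182}, 1163 (2022).
\bibitem{pr} H. Peters and G. Regts, Michigan Math. J. \textbf{68}, 33 (2019).
\bibitem{skar} S.~J. Skar, SIAM J. Appl. Math. \textbf{39}, 475 (1980).
\bibitem{gs} A. Gholami and X.~A. Sun, arXiv:2008.02263.
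\bibitem{kis} C.~O. Kiselman, Invent. Math. \textbf{49}, 137 (1978).
\bibitem{ransford} T. Ransford, \textit{Potential Theory in the Complex Plane} (Cambridge University Press, 1995), Sec.~3.8.
\bibitem{viennot} G.~X. Viennot, Lecture Notes in Math. \textbf{1234}, 321 (1986).
\bibitem{biggins} J.~D. Biggins, J. Appl. Probab. \textbf{14}, 630 (1977).
\bibitem{esseen} C.-G. Esseen, Z. Wahrsch. Verw. Gebiete \textbf{9}, 290 (1968).
\end{thebibliography}

\appendix

\section{Preliminaries}

Walks run from a node to its inputs. ``Whp'' means with probability tending to one, and $C$ denotes constants independent of $N$. We use the following standard consequences of factorial-moment counting, for fixed $b$. The number of walks of length at most $b$ from or to a given node has all moments bounded in $N$. Whp the depth-$b$ neighborhoods of a given node are trees, and no two cycles of length at most $b$ meet. The cycles of length $\ell\le b$, marked by their responses, converge to independent Poisson processes of intensity $\nu_\ell/\ell$.

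The integrals $a_\ell(\beta,s):=\int\|\bm X_w(s)\|^\beta d\nu_\ell$ are continuous in $(\beta,s)$ and submultiplicative in $\ell$. Thus $\Lambda_\beta=\inf_\ell a_\ell^{1/\ell}$ is upper semicontinuous. If $\Lambda_\beta(s_1)<1$, then $a_\ell(\beta,s)$ decays exponentially, uniformly near $s_1$. By H\"older's inequality, $\log\Lambda_\beta$ is convex in $\beta$. By (A), $\Lambda_\beta\le c\,(C/(1+|s|))^\beta$, so $\Lambda\le c$ and $\Lambda\to0$ at infinity.

Under (B), call $s$ \textit{regular} if almost surely it is not an eigenvalue of an isolated node or edge, and $\bm T(s)$ and all $\tilde{\bm M}_j(s)$ are invertible. Each type excludes finitely many points, so all but countably many $s$ are regular.

\begin{lemma}\label{lem:axis}
If $\Lambda_{\max}<1$, then $\Lambda<1$ for $\Re s\ge0$. If $\Lambda_{\max}>1$ and \textup{(B)} holds, then $\Lambda>1$ at infinitely many regular points with $\Re s>0$.
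\end{lemma}

\begin{proof}
Put $u=\inf_\beta\beta^{-1}\log\Lambda_\beta$, so that $u<0$ exactly when $\Lambda<1$. The Gibbs variational formula reads
\begin{align*}
\frac{\log a_\ell}{\beta}=\sup_q\Big[\int\log\|\bm X_w(s)\|\,dq-\frac1\beta\int\log\frac{dq}{d\nu_\ell}\,dq\Big],
\end{align*}
with $q$ ranging over probability measures. Writing $1/\beta=\Re\zeta$, the left side is therefore plurisubharmonic in $(s,\zeta)$. So is $\beta^{-1}\log\Lambda_\beta$, as a decreasing limit along $\ell=2^j$. By Kiselman's minimum principle \cite{kis}, the infimum over a vertical half-plane of a plurisubharmonic function independent of $\Im\zeta$ is subharmonic in $s$. Thus $u$ is subharmonic or identically $-\infty$. The maximum principle on large half-discs gives the first claim.

If $\Lambda(i\omega)>1$, then $c>1$ and $u(i\omega)>0$. A segment is not thin at its endpoint \cite{ransford}, so $u>0$ somewhere in $\Re s>0$, and hence on a set of positive area. At a regular point of this set, $\Lambda_\beta\ge e^{\beta u}$. Also $\Lambda_\beta\ge\int\underline\sigma(\bm X)^\beta d\nu$, where $\underline\sigma$ is the smallest singular value, and this tends to $c$ as $\beta\to0$. Together the two bounds give $\Lambda>1$.
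\end{proof}

For a set $S$ of nodes, let $\bm G^S$ be the inverse of $\bm I-\bm X$ after the rows of $\bm X$ in $S$ have been set to zero.

\begin{lemma}\label{lem:far}
For every $\varepsilon>0$ there is $\varrho$ such that, for each fixed $S$, with probability at least $1-\varepsilon$, $\bm G^S(s)$ exists for all $|s|\ge\varrho$ and $\|\bm G^S_{xy}(s)\|\le2\Sigma_{xy}$. Here $\Sigma$ depends only on the rows outside $S$, and $\E\sum_x\Sigma_{xy}\le2$.
\end{lemma}

\begin{proof}
Give each edge that starts outside $S$ the weight $a=C/\varrho$, which bounds its response. Let $\Sigma_{xy}$ be the total weight of self-avoiding paths from $x$ to $y$, and $W$ that of all cycles. Both $\E W$ and $\E\sum_{x\ne y}\Sigma_{xy}$ are at most $\sum_{\ell\ge1}(ac)^\ell$. A walk is determined by its loop erasure and the sequence of erased cycles \cite{viennot}. Hence the Neumann series is bounded by $\Sigma_{xy}\sum_jW^j$. For large $\varrho$, $W\le1/2$ with probability at least $1-\varepsilon$.
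\end{proof}

\section{Below the threshold: proof of (a)}

Fix $s_1$ and $\beta$ with $\Lambda_\beta(s_1)<1$. Let $\Delta$ be a small disc of radius $\delta$ around $s_1$, and introduce an auxiliary variable $z$. For $\bm f=\sum\bm f_{i\ell}\,((s-s_1)/\delta)^iz^\ell$ define
\begin{align*}
\|\bm f\|_r^2=C_*\sum_{i,\ell\ge0}(1+i)^2(1+\ell)^2r^{2\ell}\|\bm f_{i\ell}\|_{\rm HS}^2 .
\end{align*}
This is a Hilbert norm. By Cauchy--Schwarz, an absolute constant $C_*$ makes it submultiplicative and at least the supremum over $\Delta\times\{|z|\le r\}$. Apply Cauchy's estimates and the subharmonicity of $\|\bm X_w\|^\beta$ on a slightly larger disc. For $r_0>1$ close to $1$, the terms of
\begin{align*}
B_0:=\sum_{\ell\ge0}\int\|z^\ell\bm X_w\|_{r_0}^\beta\,d\nu_\ell
\end{align*}
then decay exponentially. Fix $\kappa>0$ with $r_1:=r_0e^{-\kappa}>1$. For a block column $\bm u$ write $|\bm u|^\beta=\sum_x\|\bm u_x\|^\beta$.

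Call a cycle of length $\ell$ \textit{heavy} if $\|z^\ell\bm X_w\|_{r_0}>1/6$ for some choice of its starting point. The expected number of heavy cycles is at most $6^\beta B_0$. The contribution of lengths above $\ell$ tends to zero with $\ell$, uniformly in $N$.

Let $\hat{\bm X}=\bar{\bm X}$ if $\beta>1$, and $\hat{\bm X}=0$ otherwise. Given a set $\mathcal D$ of nodes, obtain $\tilde{\bm X}$ by subtracting $\hat{\bm X}/N$ from every block of $\bm X$ and then setting the rows in $\mathcal D$ to zero. Let $\bm e_y$ be the block unit columns and $\bm 1'=\sum_{y\notin\mathcal D}\bm e_y$.

\begin{lemma}\label{lem:core}
Fix $|\mathcal D|$ and $\varepsilon>0$. There is $C_\varepsilon$ such that, for large $N$ and with probability at least $1-\varepsilon$, one of the following holds. Either some heavy cycle avoids $\mathcal D$, or $\bm G=(\bm I-z\tilde{\bm X})^{-1}$ exists on $\Delta\times\{|z|\le r_1\}$ and, at radius $r_1$,
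\begin{align*}
\sup|\det(\bm I-z\tilde{\bm X})|+\sum_{y\in\mathcal D}|\bm G\bm e_y|^\beta+\frac{|\bm G\bm 1'|^\beta}{N}\le C_\varepsilon .
\end{align*}
\end{lemma}

\begin{proof}
Start from $\bm G=\bm I$ and insert the rows outside $\mathcal D$ in uniformly random order. After $t$ steps, take norms at radius $r_0e^{-\kappa t/N}$. Shrinking the radius only decreases them.

\textit{One step.} Condition on the past and on the next index $n$. Put $\bm v=\bm G\bm e_n$, $\xi(\bm u)=z(\tilde{\bm X}\bm u)_n$ and $\bm\Theta=\xi(\bm v)$. Inserting row $n$ multiplies the determinant by $\det(\bm I-\bm\Theta)$. It changes $\bm u=\bm G\bm e_y$ or $\bm u=\bm G\bm 1'$ into
\begin{align*}
\bm u'=\bm u+\bm v\bm\zeta,\qquad\bm\zeta=(\bm I-\bm\Theta)^{-1}\xi(\bm u).
\end{align*}
If $\|\bm\Theta\|>1/2$, we instead set $\bm\zeta=0$ and stop.

The inputs of $n$ are uniform, so $\E\|\xi(\bm u)\|^\beta\le C|\bm u|^\beta/N$, and the same bound holds for $\bm\zeta$. For $\beta>1$ we also have $\E\xi(\bm u)=0$. Since $\beta/(\beta-1)\ge\beta$, H\"older's inequality gives
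\begin{align*}
\|\E\bm\zeta\|\le2\,\E\big[\min(1,\|\bm\Theta\|)\|\xi(\bm u)\|\big]\le\frac CN|\bm v|^{\beta-1}|\bm u|.
\end{align*}
In a Hilbert space, for $1<\beta\le2$,
\begin{align}\label{eq:smooth}
\|f+g\|^\beta\le\|f\|^\beta+\beta\|f\|^{\beta-2}\Re\langle f,g\rangle+C\|g\|^\beta.
\end{align}
Let $\Pi$ project onto the powers $z^\ell$ with $\ell>b$. Apply \eqref{eq:smooth} to each entry and sum with H\"older's inequality:
\begin{align}\label{eq:step}
\E|\Pi\bm u'|^\beta\le|\Pi\bm u|^\beta+\frac CN|\bm v|^\beta|\bm u|^\beta .
\end{align}
For $\beta\le1$, \eqref{eq:step} follows from subadditivity. It also holds without $\Pi$, and $C$ does not depend on $b$.

\textit{Short paths.} Let $\mathcal L_t$ and $\mathcal R_t$ be the averages of $|(1-\Pi)\bm G\bm e_y|^\beta$ and $|\Pi\bm G\bm e_y|^\beta$ over the indices $y$ still to be inserted. Expand $(1-\Pi)\bm G\bm e_y$ in walks of length at most $b$.

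A term containing $\hat{\bm X}$ has entries bounded by $C_b/N$ times a product of walk counts and their averages. These terms contribute $O(N^{1-\beta})$ in expectation, and they occur only for $\beta>1$. If the walks into $y$ form a tree, the other terms contribute at most $\sum_w\|z^{|w|}\bm X_w\|_{r_0}^\beta$, summed over these walks in the final graph. The remaining event contributes $o(1)$, by the moment bounds.

Thus $|(1-\Pi)\bm G\bm e_y|^\beta\le L_y$ at all times, where $L_y$ does not depend on the order and $\E L_y\le2B_0+o(1)$. Given the graph, the average of $L_y$ over the remaining indices is a martingale. By the maximal inequality,
\begin{align}\label{eq:fail1}
\Pp(\max_t\mathcal L_t>B)\le2B_0/B+o(1).
\end{align}

\textit{Long paths.} Stop also when $\mathcal L_t>B$ or $\mathcal R_t>B'$, and let $\tau$ be the final time. Average \eqref{eq:step} over $n$ and $y$. Each decrease of the radius multiplies $|\Pi\bm u|^\beta$ by at most $e^{-\beta\kappa b/N}$. Before $\tau$, conditionally on the past,
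\begin{align*}
\E\mathcal R_{t+1}&\le e^{-\beta\kappa b/N}\Big[\mathcal R_t+\frac CN(B+\mathcal R_t)^2\Big]\\
&\le\mathcal R_t+\frac1N\Big(2CB^2-\frac{\beta\kappa b}{4}\mathcal R_t\Big),
\end{align*}
provided $\beta\kappa b\ge8CB'$ and $N$ is large. Since $\mathcal R_0=0$,
\begin{align}\label{eq:tail}
\E\mathcal R_\tau+\frac{\beta\kappa b}{4N}\,\E\sum_{t<\tau}\mathcal R_t\le2CB^2 .
\end{align}
In particular $\Pp(\mathcal R_\tau>B')\le2CB^2/B'$.

\textit{Denominators.} The part $\xi((1-\Pi)\bm v)$ of $\bm\Theta$ consists of first-return walks to $n$ of length at most $b+1$, and of terms containing $\hat{\bm X}$. Whp the latter are $o(1)$ uniformly in $n$ and $t$, and the former reduce to at most one cycle. If no heavy cycle avoids $\mathcal D$, then $\|\bm\Theta\|>1/2$ therefore forces $\|\xi(\Pi\bm v)\|>1/6$. By Markov's inequality and \eqref{eq:tail}, this ever happens with probability at most
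\begin{align*}
\frac CN\,\E\sum_{t<\tau}\mathcal R_t\le\frac{C'B^2}{\kappa b}.
\end{align*}
Choose $B$, then $B'$, then $b$ large. With \eqref{eq:fail1}, the probability of stopping early without a heavy cycle is below $\varepsilon/2$.

\textit{The bounds.} Let $A_t$ be the sum of $|\bm v|^\beta/N$ over the first $t$ steps, so that $\E A_\tau\le C(B+B')$. By \eqref{eq:step} without $\Pi$, the process $|\bm u|^\beta e^{-CA_t}$ is a supermartingale. This bounds $|\bm G\bm e_y|^\beta$ and $|\bm G\bm 1'|^\beta/N$ in probability.

Finally, $\log\det(\bm I-\bm\Theta)=-\tr\bm\Theta+O(\|\bm\Theta\|^\beta)$, and the sum over all steps obeys $\E\sum\|\bm\Theta\|^\beta\le C\E A_\tau$. The same bound holds for $\E\|\sum\bm\Theta\|^\beta$, by \eqref{eq:smooth} and centering if $\beta>1$, and by subadditivity otherwise. This bounds the determinant.
\end{proof}

\paragraph{Tightness of the determinant:}
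With probability at least $1-\varepsilon'$, the heavy cycles are disjoint, and their total size and the degrees of their nodes are bounded by a constant. We take a union bound over all such families of cycles, with node set $\mathcal D$. The event that a given family is present and heavy depends only on the rows in $\mathcal D$, and it leaves their other inputs uniform. By independence of rows, the probabilities of these events sum to at most $\exp(6^\beta B_0)$.

Given the event, apply Lemma~\ref{lem:core}. We have $\bm X=\tilde{\bm X}+\bm P\bm Q$. The block columns of $\bm P$ are $\bm e_y$, $y\in\mathcal D$, and $\bm 1'$. The block rows of $\bm Q$ are the rows of $\bm X$ in $\mathcal D$ and the constant row $\hat{\bm X}/N$. Hence
\begin{align*}
\det(\bm I-z\bm X)=\det(\bm I-z\tilde{\bm X})\det(\bm I-z\bm Q\bm G\bm P).
\end{align*}
The last matrix has bounded size. Its entries involving $\bm G\bm e_y$ are bounded by the lemma. The column $\bm G\bm 1'$ vanishes on $\mathcal D$ and is bounded in probability at a uniform input. Its average is needed only for $\beta>1$, where Jensen's inequality bounds it. Taking $\varepsilon\le\varepsilon'\exp(-6^\beta B_0)$ shows that $\det(\bm I-z\bm X(s))$ is tight as a holomorphic function on $\Delta\times\{|z|<r_1\}$.

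\paragraph{Identification of the limit:}
The Taylor coefficients in $z$ are polynomials in the traces of powers of $\bm X$. Whp every closed walk of a given length winds around a single cycle. The coefficients therefore converge jointly in law to those of the formal product $\prod_w\det(\bm I-z^{|w|}\bm X_w)$ over the Poisson rings. As a power series, this product equals
\begin{multline}\label{eq:limit}
\det(\bm I-z\hat{\bm X})\,e^{-\sum_\ell Y_\ell}\\
\times\prod_w\det(\bm I-z^{|w|}\bm X_w)\,e^{z^{|w|}\tr\bm X_w},
\end{multline}
where $Y_\ell=z^\ell\big(\sum_{|w|=\ell}\tr\bm X_w-\ell^{-1}\tr\hat{\bm X}^\ell\big)$.

For $\beta>1$, $Y_\ell$ is a centered Poisson sum. Thus \eqref{eq:smooth}, or subadditivity for $\beta\le1$, gives $\E\|Y_\ell\|_{r_0}^\beta\le C\int\|z^\ell\bm X_w\|_{r_0}^\beta d\nu_\ell$. Also $\sum_w\|z^{|w|}\bm X_w\|_{r_0}^2<\infty$ almost surely. So the sum and the product in \eqref{eq:limit} converge uniformly. By tightness, \eqref{eq:limit} is the limit in law, jointly on any finite collection of discs $\Delta$.

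Set $z=1$. No factor vanishes identically, because each tends to one as $s\to\infty$. The zeros in $\Delta$ are the ring modes and, for $\beta>1$, the collective modes. For $\beta\le1$ the disc contains no collective mode. Indeed, at such a mode convexity would give $\Lambda_1<1$, whereas $\Lambda_1$ bounds the spectral radius of $\bar{\bm X}$. Hurwitz's theorem now yields the convergence of zeros. Lemmas~\ref{lem:axis} and~\ref{lem:far} give the rest of (a), and with it \eqref{eq:prob}. \qed

\section{Above the threshold: proof of (b)}

Let $s_0$ be regular with $\Re s_0>0$ and $\Lambda(s_0)>1$, so that $c>1$. Let $\Omega\ni s_0$ be an unbounded simply connected domain in $\Re s>0$. We show that $\Omega$ contains an eigenvalue whp. By Lemma~\ref{lem:axis} there are arbitrarily many disjoint such domains, so this proves (b). Transfers are evaluated at $s_0$ unless stated otherwise.

Each $\bm G^S$ exists almost surely, since it is rational in the gains and exists when they vanish. Let $\bm a$ be a unit vector and $(\bm V_1,\dots,\bm V_k)\ne0$. Then, given $k$,
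\begin{align}\label{eq:atoms}
\bm a^\dagger\sum_j\bm X_j\bm V_j\quad\text{has no atoms.}
\end{align}
Indeed, it is a rational function of the gains, and its linear part $\sum_j\bm a^\dagger\bm T\tilde{\bm M}_j\bm K_j\bm V_j$ is not zero.

\paragraph{Growth on the tree:}
On the Galton--Watson tree of independent types, put
\begin{align*}
\Xi_L=\sum_{|w|=L}\min(1,\|\bm X_w\|^2),
\end{align*}
where $w$ runs over paths from the root. The next lemma adapts the embedding argument for branching random walks \cite{biggins}.

\begin{lemma}\label{lem:tree}
There is $p_0>0$ such that for every $\Xi$ some $L$ has $\Pp(\Xi_L\ge\Xi)\ge p_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:atoms} and compactness, some $\gamma_0\in(0,1)$ satisfies $\nu\{|\bm a^\dagger\bm X\bm b|\ge\gamma_0\}\ge1/2$ for all unit $\bm a,\bm b$. Taking $\bm b$ to be a top left singular vector of a matrix $\bm Y$ gives
\begin{align}\label{eq:align}
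\nu\{\|\bm a^\dagger\bm X\bm Y\|\ge\gamma_0\|\bm Y\|\}\ge1/2 .
\end{align}
Let $\tilde\nu$ be one half of the image of $\nu_\ell$ under $\log(\gamma_0\|\bm X_w\|)$. For all $\beta\in[0,2]$ we have $\int e^{\beta x}d\tilde\nu\ge\gamma_0^2\Lambda^\ell/2$. Fix $\ell$ so that this exceeds one. By Dini's theorem we may restrict $\tilde\nu$ to a compact set and keep the minimum $H$ over $\beta$ above one.

Let $\beta_*$ be a minimizer, and let $t$ be the mean of the probability measure $e^{\beta_*x}\tilde\nu/H$. Optimality gives $\beta_*t=2\min(t,0)$. Put $g=e^{j(\min(t,0)-\varepsilon)}$ and $h=\tilde\nu^{*j}[\log g,\infty)$. The law of large numbers for the tilted measure gives $hg^2\ge\frac12H^je^{-4j\varepsilon}$ for large $j$. Fix $\varepsilon$ and $j$ with $hg^2\ge4$.

Apply \eqref{eq:align} to $j$ consecutive blocks of length $\ell+1$. For every unit $\bm a$, the expected number of paths of length $L_1=j(\ell+1)$ with $\|\bm a^\dagger\bm X_w\|\ge g$ is then at least $h$. Thin these paths independently so that the mean is exactly $h$. Repeat from each endpoint, using the direction of $\bm a^\dagger\bm X_w$.

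The population after $i$ rounds has mean $h^i$. Its second moment is at most $Ch^{2i}$, because $h\ge4$ and the offspring variance is bounded. By the Paley--Zygmund inequality it exceeds $h^i/2$ with probability at least some $p_0>0$. In that case $\Xi_{iL_1}\ge4^i/2$.
\end{proof}

\paragraph{Absence of eigenvalues makes responses small:}
Suppose from now on that, along a subsequence, $\Omega$ is free of eigenvalues with probability at least $c_0>0$. For $i\in S$, let $b_i^S$ be the fraction of nodes $x$ with $\|\bm G^S_{xi}\|>\epsilon$.

\begin{lemma}\label{lem:small}
There is $C_0$, independent of $|S|$ and $\epsilon$, such that $\Pp(\sum_{i\in S}b_i^S\le C_0)\ge c_0/4$ for each fixed $|S|$ and $\epsilon>0$ and all large $N$ in the subsequence.
\end{lemma}

\begin{proof}
Condition on everything except the gains $\bm K$ in the rows of $S$. The characteristic polynomial $P(s;\bm K)$ of the Jacobian has degree in $\bm K$ bounded independently of $N$. The ratio $P(s;\bm K)/P(s;0)$ is the determinant of the matrix with blocks
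\begin{align}\label{eq:ratio}
\delta_{ii'}\bm I+\bm T_i\sum_j\tilde{\bm M}_{ij}\bm K_{ij}\big(\chi\delta_{ii'}\bm I-\bm G^S_{i_ji'}\big),
\end{align}
for $i,i'\in S$. Let $P_0(s;\bm K)$ be the same determinant with $\bm G^S$ replaced by zero.

Couple the types in $S$ across $N$. After discarding events of total probability at most $c_0/4$, two properties hold whenever $\Omega$ is free of eigenvalues. First, the set $E$ of gains in a fixed ball for which $P(\cdot\,;\bm K)$ has no zero in $\Omega$ has Lebesgue measure bounded below. This is because its conditional probability is bounded below and $\bm K$ has a fixed density. Second, by Lemma~\ref{lem:far}, the blocks $\bm G^S_{i_ji'}$ are $O(N^{-1/2})$ for $|s|\ge\varrho$.

We now argue deterministically, for any sequence with these two properties. Let $\|P(s)\|$ be the norm of the coefficient vector with respect to $\bm K$. For polynomials $p$ of bounded degree and norm one, the functions $\log|p|$ are bounded above and bounded in $L^1$ on the ball. Hence
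\begin{align*}
\phi(s):=\frac1{|E|}\int_E\log|P(s;\bm K)|\,d\bm K=\log\|P(s)\|+O(1)
\end{align*}
uniformly on $\Omega$. The function $\phi$ is harmonic, so $\phi=\Re\psi$ with $\psi$ holomorphic. The coefficient vectors of $e^{-\psi}P$ are bounded above and below in norm, and so they form a normal family.

Any limit $\hat P$ satisfies $\hat P(s;\bm K)=\hat P(s;0)P_0(s;\bm K)$ for large $s$, and therefore throughout $\Omega$. Since $\hat P(s_0;\cdot)\ne0$ and $P_0(s_0;\cdot)$ is finite, $\hat P(s_0;0)\ne0$. Thus $P(s_0;\bm K)/P(s_0;0)\to P_0(s_0;\bm K)$ coefficientwise. The terms linear in $\bm K_{i1}$ in \eqref{eq:ratio} give $\tr(\bm T_i\tilde{\bm M}_{i1}\bm K_{i1}\bm G^S_{i_1i})\to0$ for every $\bm K_{i1}$. By regularity, $\bm G^S_{i_1i}\to0$.

For large $N$, with probability at least $c_0/2$, we therefore have $\|\bm G^S_{i_1i}\|\le\epsilon$ for all $i\in S$ with $k_i\ge1$. Given the rows outside $S$, this event has probability $\prod_i(1-qb_i^S)$, where $q=\Pp(k\ge1)$. The lemma follows with $C_0=q^{-1}\log(4/c_0)$.
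\end{proof}

\paragraph{Comparison of two typical nodes:}
Fix a set $S_0$ of $R$ nodes and a unit vector $\bm e$. Put $\bm V_u=\sum_{y\in S_0}\bm G^{S_0}_{uy}\bm e$. Draw two independent uniform nodes $x,x'$. Let $\mathcal T$ be the set of nodes within distance $L$ from $x$, and let $S=S_0\cup\mathcal T$.

Let $\mathcal B_x$ be the event that the first $L$ generations below $x$ form a tree avoiding $S_0$, that this tree has $\Xi_L\ge\Xi$, and that $\sum_{i\in S}b_i^S\le C_0$. The first two conditions involve only rows at distance less than $L$. Given those, the third involves only rows outside $S$. With $L$ chosen by Lemma~\ref{lem:tree}, Lemma~\ref{lem:small} gives $\Pp(\mathcal B_x)\ge p_1:=p_0c_0/5$ for large $N$. By Jensen's inequality, $\Pp(\mathcal B_x\cap\mathcal B_{x'})\ge p_1^2$.

The number $p_1$ does not depend on $\Xi$, $\epsilon$ or $R$. We show that these parameters can be chosen so that
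\begin{align}\label{eq:goal}
\Pp\big(\mathcal B_x,\ \|\bm V_x\|\le\|\bm V_{x'}\|\big)\le p_1^2/3 .
\end{align}
The same bound holds with $x$ and $x'$ exchanged. With positive probability each norm then exceeds the other, which is the desired contradiction.

Fix a small $\delta>0$. Put $\bm V^\circ_u=\sum_{y\in S_0}\bm G^S_{uy}\bm e$ and
\begin{align*}
\bm Z=\sum_{|w|=L+1}\bm X_w\bm V^\circ_w,\qquad\mu=\max_{|w|=L+1}\|\bm V^\circ_w\|,
\end{align*}
where a path from $x$ is identified with its endpoint. The rows at distance $L$ are fresh, so these endpoints are independent and uniform. Each of the following four steps discards probability $O(\delta)$.

\textit{(i) A positive scale.} Explore backwards from $S_0$, outside $\mathcal T$, one node at a time. While fewer than $\theta N$ nodes have been found, each other node has the current one as an input with conditional probability at least $\E[k(1-\theta)^k]/N$, independently. Since $c>1$, for small $\theta$ the queue dominates a random walk with positive drift started at $R$. For large $R$, with probability at least $1-\delta$, at least $\theta N$ nodes thus have a path to $S_0$ avoiding $\mathcal T$.

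For these nodes $\bm V_u^\circ\ne0$ almost surely. Indeed, it is rational in the gains, and it is nonzero for generic gains supported on a shortest path. Take $\delta<\theta$. Then there is $r>0$ such that $\|\bm V^\circ_u\|\ge r$ for a fraction at least $\delta$ of all nodes, and $\|\bm V^\circ_u\|>r$ for a fraction at most $\delta$. We may assume $\|\bm V^\circ_{x'}\|\le r$.

\textit{(ii) Amplification.} Write $\bm Z=\sum_{|w|=L}\bm X_w\bm V'_w$. Given the rows at distance less than $L$ and those outside $S$, the $\bm V'_w$ are independent copies of $\sum_j\bm X_j\bm V^\circ_{u_j}$ with uniform $u_j$.

Fix $k_1\ge1$ with $q_1=\Pp(k=k_1)>0$. With probability at least $q_1\delta$, we have $k=k_1$ and $\|\bm V^\circ_{u_1}\|\ge r$. By \eqref{eq:atoms} and compactness there is therefore a fixed $\gamma_1\in(0,1)$ with the following property. For every unit $\bm a$, the variable $\bm a^\dagger\bm V'_w$ lies in any given disc of radius $\gamma_1r$ with probability at most $1-q_1\delta/2$.

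Let $Q(Y,\lambda)$ be the largest probability that a real variable $Y$ lies in an interval of length $\lambda$. For independent $Y_w$ and $0<\lambda_w\le\lambda$, the Kolmogorov--Rogozin inequality \cite{esseen} states
\begin{align*}
Q\Big(\sum_wY_w,\lambda\Big)\le C\lambda\Big(\sum_w\lambda_w^2\big[1-Q(Y_w,\lambda_w)\big]\Big)^{-1/2}.
\end{align*}
Some coordinate vector $\bm a$ has $\sum_w\min(1,\|\bm a^\dagger\bm X_w\|^2)\ge\Xi/d$. Take $\lambda=4r$ and $\lambda_w=\gamma_1r\min(1,\|\bm a^\dagger\bm X_w\|)$. For each $w$, the real or the imaginary part of $\bm a^\dagger\bm X_w\bm V'_w$ has $1-Q\ge q_1\delta/4$. Applying the inequality to the better of the two parts, $\|\bm Z\|\le2r$ has conditional probability at most $C(\delta\Xi)^{-1/2}$. We fix $\Xi=\delta^{-3}$, and with it $L$, and may assume $\|\bm Z\|>2r$.

\textit{(iii) No cancellation.} We may assume that the first $L+1$ generations contain at most $n_0$ nodes, for a large constant $n_0$. Given the shape of the tree, its responses are independent of the leaf values $\bm V^\circ_w$. If these values are not all zero, then \eqref{eq:atoms} and induction from the leaves give $\bm Z\ne0$ almost surely. Compactness over normalized leaf values and finitely many shapes yields a fixed $\epsilon_1>0$ for which we may assume $\|\bm Z\|\ge\epsilon_1\mu$.

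\textit{(iv) Negligible feedback.} The law of the rows outside $S$ is invariant under permutations of $S$. On $\mathcal B_x$, the expectation of $\sum_{i\in\mathcal T}b_i^S$ is thus at most $C_0n_0/R$. For large $R$ we may therefore assume $\|\bm G^S_{ui}\|\le\epsilon$ whenever $i\in\mathcal T$ and $u$ is a leaf or $x'$. We have the exact identities
\begin{align*}
\bm V_u=\bm V^\circ_u+\sum_{i\in\mathcal T}\bm G^S_{ui}\bm V_i,\qquad
\bm V_i=\sum_j\bm X_{ij}\bm V_{i_j},
\end{align*}
the second for $i\in\mathcal T$. Since the $\bm X_{ij}$ are bounded, for small $\epsilon$ they give
\begin{align*}
\|\bm V_x-\bm Z\|+\|\bm V_{x'}-\bm V^\circ_{x'}\|\le C(L,n_0)\,\epsilon\mu .
\end{align*}
Choose $\epsilon$ with $C(L,n_0)\epsilon\le\epsilon_1/5$. Then
\begin{align*}
\|\bm V_x\|\ge\tfrac45\|\bm Z\|>r+\tfrac15\|\bm Z\|\ge\|\bm V_{x'}\|.
\end{align*}
For small $\delta$ this proves \eqref{eq:goal}, and hence (b). \qed

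\end{document}
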